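# The Exact Harvesting Law and Optimal Node Deployment for Wirelessly Powered Sensor Networks in the Large-Region Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—A wirelessly powered sensor network (WPSN) can be made immortal by deploying redundant nodes that harvest from one energy beam. The number of nodes needed depends on how much power they harvest together, which deployment studies have assumed or fitted. We determine this power from the wave equations, including all mutual coupling and shadowing. We consider identical minimum-scattering antennas with separate passive loads, placed freely in a three-dimensional region of size $R$ wavelengths and lit by a single-frequency plane wave. Let $\gamma$ be the ratio of loss resistance to radiation resistance, and let $D$ be the cross-section of the region in units of the aperture of a lossless node. Fix $\delta>0$ and $\kappa\ge1$. For $R^{-\kappa}\le\gamma\le1$ and $n\ge R^{3/2+\delta}$, we prove that the best harvest of $n$ nodes is asymptotically $(\gamma/n+1/D)^{-1}$ times that of one lossless node, as $R\to\infty$. In particular, if $\gamma\le R^{-1/2}$, then $R^{3/2+\delta}$ nodes absorb almost all the power crossing an area of order $R^2$. For $R^{15/8+\delta}\le n\le\kappa R^2$, a schedule of loads also gives every node asymptotically at least the derivative of this law. For $R^{-1/9}\le\gamma\le1$, large batteries and fixed normalized consumption, we obtain the sharp threshold for immortality and the asymptotically minimum number of nodes.

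**Index Terms**—Wirelessly powered sensor networks, node placement, mutual coupling, shadowing, sparse arrays

## I. INTRODUCTION

Wireless energy transfer (WET) allows a sensor network to operate without battery replacement. An energy base station (eBS) points a beam at one monitored region at a time, and the nodes there store what they receive. The network is immortal if no node ever exhausts its battery.

One node intercepts little of the beam. Du, Xiao and Fischione [1] therefore proposed deploying many nodes per region, which harvest together and sense in turn. They describe the joint harvest of $n$ nodes, relative to one isolated node, by a function $g(n)$. They assume that $g$ is concave with slope at most one and that the nodes share the harvest equally. They then minimize the number of nodes greedily. They identify shadowing as the main influence on $g$ and model it by nodes that block parallel rays.

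Every conclusion about deployment thus rests on $g$. However, antennas do not simply block rays. Each one re-radiates a wave that may help or harm the others, so $g$ depends on the positions and the loads. This raises three questions:

1. How much can $n$ nodes in a given region harvest?
2. Can every node be supplied, when no wires connect the nodes?
3. How many nodes does immortality require?

We answer them for regions that are large compared with the wavelength. Our model is the standard one of minimum-scattering antennas under a plane wave, with freely chosen positions in three dimensions. The contributions are as follows.

- **The harvesting law.** The best harvest is asymptotically $G^*(n)=(\gamma/n+1/D)^{-1}$, for $n\ge R^{3/2+\delta}$ and $R^{-\kappa}\le\gamma\le1$ (Theorem 1). The upper bound allows any wiring between the antennas, while the construction uses none.
- **Total absorption by few nodes.** In a ray model, absorbing a wavefront takes a number of nodes proportional to its area. If $\gamma\le R^{-1/2}$, any power of the area above $3/4$ suffices (Corollary 1).
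- **A guarantee for every node.** For $R^{15/8+\delta}\le n\le\kappa R^2$, switching the loads over time gives each node asymptotically at least $dG^*/dn$, at no asymptotic cost in the total (Theorem 2).
- **The immortality threshold.** For $R^{-1/9}\le\gamma\le1$, large batteries and fixed normalized consumption, we find the threshold and the asymptotically minimum number of nodes over all placements and schedules (Theorem 3).

Section II reviews related works. Section III gives the model and the upper bound. Section IV constructs the deployment, and Section V treats scheduling. Section VI gives an example, and Section VII concludes. Appendix A discusses the coupling model, and Appendix B contains the proofs.

## II. RELATED WORKS

Charging several co-located nodes at once was studied jointly with routing in [2], and jointly with beam and sleep scheduling in [1]. In both works, the benefit of redundancy is an input to the optimization.

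It is well known that coupling can raise the gain of an array. Uzkov [3] showed that $n$ lossless isotropic elements on a line approach directivity $n^2$ as their spacing vanishes. Such designs are very sensitive to loss; see [4] for a recent analysis of lossy linear arrays. They also assume a common feed network, which separate sensor nodes do not have.

Upper bounds on absorption have been derived by optimizing over currents. The work in [5] treats coupled particles at given positions. The work in [6] treats arbitrary currents on a lossy body and observes that the effective area of a large body approaches its cross-section. The bounds in [7] combine material and radiative losses. Our Lemma 1 is an argument of this kind. The main task here is to attain such a bound with a limited number of separate passive nodes.

The closest constructions come from atomic optics. The authors of [8] and [9] stack a few layers with lattice constants up to about two wavelengths, so that unwanted diffraction orders cancel. These designs still use on the order of one element per square wavelength. We use the same cancellation principle between our blocks. Inside a block, we must suppress an unbounded number of diffraction orders at once.

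Our analysis of a block uses Poisson summation, as in Ewald's theory of crystals [10]. It is known that radiation damping cancels in an infinite lattice away from Bragg resonances; see, e.g., [11]. We make this effective in a finite block by choosing the spacing arithmetically. Table I summarizes the comparison.

**TABLE I. COMPARISON WITH THE LITERATURE**

| Work | Coupling | Elements | Result |
|---|---|---|---|
| [1], [2] | assumed or fitted | separate nodes | deployment for a given $g$ |
| [3], [4] | full wave | jointly fed, on a line | array gain |
| [5]–[7] | full wave | given particles or bodies | upper bounds |
| [8], [9] | full wave | passive layers | near-perfect reflection at constant density per area |
| This work | full wave | separate passive nodes | matching bounds, vanishing density per area, guarantee for each node |

## III. SYSTEM MODEL AND PROBLEM FORMULATION

We measure lengths in wavelengths and write $e(t)=\exp(2\pi it)$. The beam is a plane wave traveling in the direction $u_0=(0,0,1)$. The *shadow* of a set is its projection along $u_0$.

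A region is a dilate $R\Omega$ of a fixed compact set $\Omega\subset\mathbb R^3$. We assume that the shadows of $\Omega$ and of its interior have the same area $A>0$. Every convex body satisfies this.

The nodes carry identical, identically oriented minimum-scattering antennas [12] and are at least a fixed distance $r_0>0$ apart. In units of the radiation resistance, the mutual impedance at displacement $x$ is

$$z(x)=(\mathcal K*z_0)(x),\qquad z_0(x)=\frac{e(|x|)}{2\pi i|x|},\qquad |x|\ge r_0. \tag{1}$$

Here $\mathcal K$ is a real, even distribution supported in $|x|<r_0$. On the unit sphere, its Fourier transform $p$ is the power pattern. This pattern is nonnegative and has mean one, and we assume $p_0:=p(u_0)>0$. Isotropic elements, short dipoles and thin half-wave dipoles are covered (Appendix A). We set $z(0)=1$ and include the self-reactance in the load.

The node at $x$ has loss resistance $\gamma>0$ and its own passive load $\zeta_x$, with $\operatorname{Re}\zeta_x\ge0$. It may also be open-circuited, in which case it carries no current and is omitted from the equations. The currents $a$ solve

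$$(Z+\gamma I+\operatorname{diag}\zeta)\,a=v,\qquad Z_{xy}=z(x-y),\quad v_x=e(x\cdot u_0). \tag{2}$$

The solution is unique because $\operatorname{Re}Z$ is positive semidefinite. Node $x$ harvests

$$P_x=4\operatorname{Re}\zeta_x\,|a_x|^2=4\operatorname{Re}\big[\bar a_x\big(v_x-(Za)_x-\gamma a_x\big)\big]. \tag{3}$$

With this normalization, a matched isolated node harvests $1/(1+\gamma)$.

Let $G(n)$ be the supremum of $\sum_xP_x$ over all placements of at most $n$ nodes in $R\Omega$ and all passive loads. Then $(1+\gamma)G$ is the best possible function $g$ in the sense of [1]. Define

$$D=\frac{4\pi AR^2}{p_0},\qquad G^*(n)=\Big(\frac\gamma n+\frac1D\Big)^{-1}. \tag{4}$$

A lossless node has aperture $p_0/4\pi$. Hence $D$ is the power that the incident wave carries through the shadow of the region.

The network consists of $N$ regions $R\Omega_1,\dots,R\Omega_N$, with quantities $A_i,D_i,G_i,G_i^*$. As in [1], the eBS lights one region per slot, different regions do not interact, and energy conversion is linear. The factor $\alpha_i$ converts (3) into energy per slot. Every node consumes $c$ per slot. In each slot, one node of region $i$ is active and consumes a further $c_i$. With battery size $B$, the energy of node $x$ in region $i$ evolves as

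$$E_x(t+1)=\min\{E_x(t)+\alpha_iP_x(t),B\}-c-c_i\mathbf 1\{x\text{ is active}\}. \tag{5}$$

Here $P_x(t)=0$ when the region is not lit. The loads may change from slot to slot.

**Definition 1.** A WPSN is *immortal* if there are a finite $B$ and schedules of the beam, the loads and the activations such that, starting from full batteries, $E_x(t)\ge0$ for all $x$ and $t$.

The deployment problem is to minimize the total number of nodes of an immortal WPSN.

Throughout, $\delta\in(0,1/8)$ and $\kappa\ge1$ are fixed and $R\to\infty$. Implied constants may depend on these, on the antenna and on the shapes of the regions. All estimates are uniform in $n$ and $\gamma$ over the stated ranges. We begin with a bound that every deployment obeys.

**Lemma 1.** *For $R^{-\kappa}\le\gamma\le1$ and all $n\ge1$, we have $G(n)\le(1+o(1))G^*(n)$. The same bound holds for the sum of the right sides of (3) with arbitrary currents $a$.*

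The second statement shows that wiring the antennas together cannot beat $G^*$.

## IV. NODE DEPLOYMENT FOR MAXIMUM HARVEST

### A. Single-block sub-problem

To attain Lemma 1, the nodes must re-radiate almost nothing except the forward wave that forms their shadow. A cubic lattice of integer spacing $d$, driven in phase, radiates along $m/d$ for each $m\in\mathbb Z^3$ with $|m|$ close to $d$. Usually there are many such directions.

We take $d=2^k$. A sum of three squares is divisible by four only if all three are even. This gives the classical fact

$$m\in\mathbb Z^3,\ |m|=d\iff m/d\in U:=\{(\pm1,0,0),(0,\pm1,0),(0,0,\pm1)\}. \tag{6}$$

Every other $m$ satisfies $||m|^2-d^2|\ge1$. This gap is resolved by currents that vary on the length scale $d^2$.

Fix a Schwartz function $\varphi\ge0$ with integral one whose Fourier transform is supported in $|\eta|\le1/20$. Put $\varphi_d(x)=d^{-6}\varphi(x/d^2)$ and $\tau=d^2R^{\delta/3}$. To *shrink* a box by $\tau$ is to move each face inward by $\tau$.

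For an axis-parallel box $Q$, let $Q^-$ be $Q$ shrunk by $\tau$. The *core* of $Q$ is $Q$ shrunk by $2\tau$. The *envelope* of $Q$ is

$$w_Q=\mathbf 1_{Q^-}*\varphi_d .$$

It takes values in $(0,1]$. It is nearly one on the core and nearly zero outside $Q$.

**Lemma 2.** *Let $d$ be a power of two with $R^{1/3}\lesssim d\lesssim R^{1/2-\delta/3}$. Let $\Lambda=o+d\mathbb Z^3$, and let $Q$ have sides of order $R$. Suppose that $x\in\Lambda\cap Q$ or $\tau\le\operatorname{dist}(x,Q)\lesssim R$. Then*

$$\sum_{y\in\Lambda\cap Q}z(x-y)w_Q(y)=i\chi(x)+\sum_{u\in U}\frac{p(u)\,e((x-o)\cdot u)}{2\pi d^3}\int_0^\infty w_Q(x-tu)\,dt+o\Big(\frac R{d^3}\Big). \tag{7}$$

*Here $\chi(x)$ is real and $|\chi(x)|\lesssim R^{\delta/6}$. In the second case $\chi(x)=0$.*

The term $i\chi$ is a reactance, which a load can tune out. Apart from it, the block acts only through six rays, and the radiation resistance of the individual node has disappeared.

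### B. Problem solution

Five of the six rays waste power. We remove them by assembling many blocks whose lattices are shifted by thirds of a wavelength. Algorithm 1 has an accuracy parameter $\varepsilon\in(0,1/2)$, on which implied constants may now depend. It also has an offset $o^*\in\mathbb R^3$, which is arbitrary until Section V.

---

**Algorithm 1** Mosaic deployment

**Input:** $\Omega,R,n,\gamma,\varepsilon,o^*$. **Output:** positions and loads.

1. Choose $M$ closed axis-parallel cubes in $\Omega$, of a common side $h_0$, with disjoint shadows and $Mh_0^2\ge(1-\varepsilon)A$. Dilate them by $R$ and put $h=Rh_0$.
2. Let $d$ be the largest power of two with $d^3\le Mh^3/n$. Trim each cube to a box of height $h'=nd^3/(Mh^2)\in(h/8,h]$.
3. Choose a large even $J$, depending only on $M$, $\varepsilon$ and the antenna. Cut each box into $J^3$ congruent cells, indexed by $(j_1,j_2,j_3)\in\{1,\dots,J\}^3$.
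4. For each cell $C$, let $j_C\in\{0,1,2\}$ be the residue of $j_1+j_2+j_3$ modulo 3. Put $o_C=(j_C/3)u_0+\mathbf 1\{j_3>J/2\}\,o^*$.
5. Let $Q_C$ be $C$ shrunk by $\tau$, with envelope $w_C$. Place a node at each point of $Q_C\cap(o_C+d\mathbb Z^3)$.
6. Put $\beta=p_0h'/(4\pi d^3)$ and $a_*=1/(2\gamma+2(1+\varepsilon)\beta)$. For a node $x\in Q_C$, set
$$a_x=a_*w_C(x)v_x,\qquad \zeta_x=\frac{v_x-(Za)_x}{a_x}-\gamma .$$

---

The cubes of Step 1 exist. Take a compact subset of the interior of $\Omega$ whose shadow has area close to $A$, and cover this shadow by small grid squares. Lift each square to a cube in $\Omega$, and shrink the cubes slightly.

The currents of Step 6 solve (2) by construction. It remains to show that the loads are passive. Let $f(x)\in[0,1]$ be the distance from $x$ to the illuminated face of its box, divided by $h'$.

**Lemma 3.** *Let $R^{3/2+\delta}\le n\le\kappa R^2$ and $0<\gamma\le1$. For large $R$, Algorithm 1 places at most $n$ nodes, at mutual distances at least $d$. All its loads are passive, and every node $x\in Q_C$ harvests*

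$$P_x\ge4a_*^2\,w_C(x)\,\big[\gamma+2\beta(1-f(x))\big]. \tag{8}$$

Summing (8) matches Lemma 1 and gives the main result.

**Theorem 1.** *Uniformly for $R^{-\kappa}\le\gamma\le1$ and $n\ge R^{3/2+\delta}$,*

$$G(n)=(1+o(1))\Big(\frac\gamma n+\frac1D\Big)^{-1}.$$

*The lower bound holds for all $0<\gamma\le1$.*

### C. Performance analysis and discussions

*1) Total absorption:* If $\gamma\le R^{-1/2}$ and $n=\lceil R^{3/2+\delta}\rceil$, then $\gamma/n=o(1/D)$. Theorem 1 therefore gives the following.

**Corollary 1.** *If $0<\gamma\le R^{-1/2}$, then $\lceil R^{3/2+\delta}\rceil$ separate passive nodes in $R\Omega$ can deliver to their loads a fraction $1-o(1)$ of the power crossing the shadow of the region.*

The harvest is then of order $n^{4/(3+2\delta)}$, although the spacing is of order $R^{1/2-\delta/3}$ wavelengths. The number of nodes per unit area of the wavefront tends to zero.

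*2) Comparison with the assumptions of [1]:* The function $G^*$ is increasing, concave and bounded, as [1] postulates. Two features differ. It saturates hyperbolically, whereas the ray model saturates exponentially. Also, the slope of $(1+\gamma)G^*$ exceeds one when $n$ is small compared with $\gamma D$.

## V. WET SCHEDULING AND NODE ACTIVATION

A large total harvest does not imply immortality, since every node must cover its own consumption $c$. By (8), each core node harvests at least about

$$G^{*\prime}(n)=\frac{\gamma}{(\gamma+n/D)^2}.$$

We call the other nodes *peripheral*. They shape the envelopes, but some of them harvest almost nothing. We supply them one at a time by tuning a distant block to act as a lens. Put $\rho=R^{\delta/3}$.

**Lemma 4.** *Under the assumptions of Lemma 3, the offset $o^*$ can be chosen so that the following holds for large $R$. For every node $y$ of Algorithm 1, some choice of passive loads gives $P_y\gtrsim n^2/(R\rho)^2$.*

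For $n\ge R^{15/8+\delta}$, this power is so large that all peripheral nodes can be served in a vanishing fraction of the slots.

**Theorem 2.** *Let $R^{15/8+\delta}\le n\le\kappa R^2$ and $0<\gamma\le1$. There are a placement of at most $n$ nodes in $R\Omega$ and a periodic schedule of passive loads whose time-averaged harvests satisfy*

$$\sum_x\bar P_x\ge(1-o(1))G^*(n),\qquad \min_x\bar P_x\ge(1-o(1))G^{*\prime}(n).$$

These two guarantees replace the assumption of equal sharing. In an optimal deployment, the marginal harvest covers the static consumption of a node. Every node therefore has a surplus, and the sensing duty can be divided in proportion to the surpluses.

To state the result, define the normalized sensing and static consumptions

$$\lambda_i=\frac{c_i}{\alpha_iD_i},\qquad \mu_i=\frac{\gamma c}{\alpha_i}.$$

If region $i$ has $n_i=\gamma D_is$ nodes, then under the law $G_i^*$ it needs the fraction of slots

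$$\frac{c_i+cn_i}{\alpha_iG_i^*(n_i)}=H_i(s):=\lambda_i+\mu_i+\frac{\lambda_i}s+\mu_is. \tag{9}$$

**Theorem 3.** *Fix $N$, the shapes $\Omega_i$ and the values $\lambda_i,\mu_i>0$. Let $R^{-1/9}\le\gamma\le1$, and put*

$$\Theta=\sum_{i=1}^N\big(\sqrt{\lambda_i}+\sqrt{\mu_i}\big)^2 .$$

1. *If $\Theta>1$, then for large $R$ no WPSN is immortal, whatever its number of nodes.*
2. *If $\Theta<1$, then for large $R$ an immortal WPSN exists. The minimum number of nodes is*
$$(1+o(1))\,\gamma\sum_{i=1}^ND_is_i,\qquad s_i=\sqrt{\frac{\lambda_i}{\mu_i+\nu A_i}}, \tag{10}$$
*where $\nu>0$ is the unique solution of $\sum_iH_i(s_i)=1$.*

## VI. NUMERICAL EXAMPLE

This example evaluates the limiting formulas and is not a simulation. Take ten identical regions with $\gamma=0.05$, $\lambda_i=0.04$ and $\mu_i=0.01$.

Then $c/\alpha_i=0.2$. If $g(n)\le n$, as assumed in [1], the static consumption alone needs $10\times0.2\times1.05=2.1$ times the available slots. That model therefore declares the network infeasible for every number of nodes.

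In contrast, $\Theta=0.9$, and (10) gives $s_i=1$. For large $R$, immortality is possible and takes asymptotically $0.05D_i$ nodes per region. These nodes harvest half of the power that crosses their region.

## VII. CONCLUSIONS AND FUTURE WORKS

For large regions, we determined how much power separate passive nodes can harvest from a plane wave, and we showed how to supply every node. This gave the immortality threshold and the minimum number of nodes without assuming a shadowing law.

The results are fundamental limits. They require accurate three-dimensional placement, a single frequency and tunable loads. They make no claim about regions only a few wavelengths wide, such as the one-meter regions of [1]. We have not shown that the exponents $3/2$ and $15/8$ are optimal. Other open questions concern the effect of bandwidth, and placements that serve several base stations in arbitrary directions.

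## APPENDIX A: DISCUSSION ON THE COUPLING MODEL

An isotropic element has $p=1$. A short dipole along the first axis has $p(\xi)=\frac32(1-\xi_1^2)$, and (1) is then a component of the dyadic Green's function. For a thin dipole with a fixed sinusoidal current, this $p$ is multiplied by the squared modulus of the transform of the current and renormalized.

We use $\hat F(\xi)=\int F(x)e(-x\cdot\xi)\,dx$, so that

$$\hat z_0(\xi)=\frac1{2\pi^2i\,(|\xi|^2-1-i0)} .$$

Its real part is the uniform probability measure $\sigma$ on the unit sphere. We need three consequences.

**(F1)** We have $\operatorname{Re}z(x)=\int p(u)e(x\cdot u)\,d\sigma(u)$, also at $x=0$. Since $Z$ is symmetric,

$$\operatorname{Re}(a^*Za)=\int p\,|F|^2\,d\sigma,\qquad F(u)=\sum_xa_xe(-x\cdot u).$$

**(F2)** As $|x|\to\infty$, we have $z(x)=p(x/|x|)z_0(x)+O(|x|^{-2})$. Indeed, $z_0(x-y)=z_0(x)e(-y\cdot x/|x|)+O(|x|^{-2})$ for bounded $y$, with all derivatives in $y$.

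**(F3)** Let $\psi$ be a smooth real radial function, equal to one on $|\xi|\le2$ and to zero on $|\xi|\ge3$. Let $\tilde z$ be the bounded smooth function with transform $S=\psi p\hat z_0$. Then $z-\tilde z$ decays faster than any power at infinity, and $z(0)-\tilde z(0)$ is purely imaginary.

For the first claim, $(1-\psi)\hat z_0$ is a smooth symbol. Its inverse transform therefore decays rapidly at infinity with all derivatives, and convolution with $\mathcal K$ preserves this. For the second claim, $S$ is even with real part $p\sigma$, so $\operatorname{Re}\tilde z(0)=1$.

## APPENDIX B: PROOFS

A quantity is *negligible* if it is $O(R^{-q})$ for every $q$. Since $\tau/d^2=R^{\delta/3}$, the difference $1-w_Q$ is negligible on the core of $Q$. Lattice sums and line integrals of $w_Q$ over the complement of $Q$ are also negligible. For $\xi\in\mathbb R^2$, we write $\varsigma(\xi)=1-\sqrt{1-|\xi|^2}$.

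### A. Lemma 1

*Proof:* We first build a beam of finite power that imitates the plane wave on the region. Fix $\varepsilon>0$. Choose $\Psi\in C_c^\infty(\mathbb R^2)$ equal to one near the shadow of $\Omega$, with $\|\Psi\|_2^2\le(1+\varepsilon)A$. For $x=(x',x_3)$, put

$$V(x)=e(x_3)\int_{|\xi|\le R^{-1/2}}R^2\hat\Psi(R\xi)\,e(x'\cdot\xi)\,e(-x_3\varsigma(\xi))\,d\xi .$$

Let $x\in R\Omega$. As a function of $|\xi|^2$, the last factor is holomorphic and bounded on the complex disc of radius $2/R$. On the domain of integration, it therefore equals

$$1+\sum_{1\le j<q}b_j|\xi|^{2j}+O\big((R|\xi|^2)^q\big),\qquad b_j=O(R^j).$$

The remainder contributes $O(R^{-q})$ to $V(x)$. For the polynomial terms, extending the integral to $\mathbb R^2$ causes a negligible error. The constant term then gives $\Psi(x'/R)=1$. The other terms give multiples of $\Delta^j\Psi(x'/R)=0$. Thus $V(x)-v_x$ is negligible. The region holds $O(R^3)$ nodes, so the Euclidean norm of $V-v$ over the nodes is negligible too.

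On the upper hemisphere, $d\sigma\ge d\xi/4\pi$. On the cap $|\xi|\le R^{-1/2}$, we have $p=p_0+o(1)$. Put $P_{\rm rad}=\operatorname{Re}(a^*Za)$. By Cauchy–Schwarz, Plancherel and (F1), for large $R$,

$$|a^*V|^2\le R^2\|\Psi\|_2^2\,\frac{4\pi}{p_0-o(1)}\,P_{\rm rad}\le(1+2\varepsilon)DP_{\rm rad}.$$

Let $X=|a^*v|$. Since $\gamma\ge R^{-\kappa}$ and $\|V-v\|$ is negligible, for large $R$ we obtain

$$X^2/D\le(1+3\varepsilon)P_{\rm rad}+\varepsilon\gamma\|a\|^2 .$$

Also $\gamma X^2/n\le\gamma\|a\|^2$. Adding the two bounds gives $X^2/G^*(n)\le(1+3\varepsilon)(P_{\rm rad}+\gamma\|a\|^2)$. By (3),

$$\sum_xP_x\le4X-\frac{4X^2}{(1+3\varepsilon)G^*(n)}\le(1+3\varepsilon)G^*(n).\qquad\blacksquare$$

### B. Lemma 2

*Proof:* Write $w=w_Q$. Replace $z$ by $\tilde z$, and extend the sum to all of $\Lambda$. By (F3), the error is negligible except for the term $y=x$. If that term occurs, its error is bounded and purely imaginary, and we include it in $i\chi$.

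Poisson summation gives

$$\sum_{y\in\Lambda}\tilde z(x-y)w(y)=\frac1{d^3}\sum_{m\in\mathbb Z^3}e\Big(\frac{(x-o)\cdot m}d\Big)I_m(x),$$

where, in the sense of distributions,

$$I_m(x)=\int S(m/d+\eta)\,\hat w(\eta)\,e(x\cdot\eta)\,d\eta .$$

The smooth function $\hat w$ is supported in $|\eta|\le1/(20d^2)$. Hence only $|m|\le4d$ contribute.

*Terms with $|m|\ne d$.* Put $\Delta_m=||m|^2-d^2|\ge1$. On the support of $\hat w$,

$$\big||m/d+\eta|^2-1\big|\ge\frac{\Delta_m}{d^2}-8|\eta|-|\eta|^2\ge\frac{\Delta_m}{2d^2}.$$

There $S(m/d+\eta)$ is smooth and purely imaginary, and its derivatives of order $j$ are $O(d^{2+2j}/\Delta_m)$. Integration by parts gives $I_m=\mathbf 1_{Q^-}*k_m$, where for every $q$

$$|k_m(y)|\lesssim\frac{d^2}{\Delta_m}\,d^{-6}\,(1+|y|/d^2)^{-q}.$$

If $\operatorname{dist}(x,Q)\ge\tau$, these terms are negligible in total.

If $x\in\Lambda$, all the phases in the Poisson sum equal one. Since $S$ is even and $w$ is real,

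$$I_m(x)+I_{-m}(x)=\int S(m/d+\eta)\cdot2\operatorname{Re}\big[\hat w(\eta)e(x\cdot\eta)\big]\,d\eta ,$$

which is purely imaginary. We include these terms in $i\chi$. By the divisor bound, an integer up to $16d^2$ has $O(d^{1+\delta/6})$ representations as a sum of three squares. Their total is therefore at most a constant times

$$\frac1{d^3}\sum_{|m|\le4d,\ |m|\neq d}\frac{d^2}{\Delta_m}\lesssim d^{\delta/6}\log d\lesssim R^{\delta/6}.$$

*Terms with $|m|=d$.* By (6), $m=du$ with $u\in U$. Use coordinates $\eta=(\eta',\eta_3)$ whose third axis points along $u$, and write $\varsigma=\varsigma(\eta')$. Then

$$|u+\eta|^2-1=(\eta_3+\varsigma)(2+\eta_3-\varsigma).$$

Near $\eta=0$, it follows that

$$S(u+\eta)=\Phi(\eta)\int_0^\infty e(-t(\eta_3+\varsigma))\,dt,\qquad \Phi(\eta)=\frac{p(u+\eta)}{\pi(2+\eta_3-\varsigma)},$$

where the integral is an Abel limit. Therefore

$$I_m(x)=\int_0^\infty(\mathbf 1_{Q^-}*k_t)(x-tu)\,dt,\qquad \hat k_t(\eta)=\Phi(\eta)\,e(-t\varsigma)\,\hat\varphi(d^2\eta).$$

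The function $\varsigma$ does not depend on $\eta_3$. Integrating by parts in $\eta_3$ alone thus gives $|k_t(y)|\lesssim d^{-6}(1+|y_3|/d^2)^{-q}$, uniformly in $t$. Hence the integral converges absolutely. Since $R/d^2\gtrsim R^{2\delta/3}$, the part with $t>C_0R$ is negligible for a large constant $C_0$.

For $t\le C_0R$, consider $\Phi(\eta)e(-t\varsigma)-\Phi(0)$ on $|\eta|\le 1/(20d^2)$. Its derivatives of order $j\ge0$ are

$$O\big((d^{-2}+Rd^{-4})\,d^{2j}\big)=O(R^{-1/3}d^{2j}).$$

Thus $\|k_t-\Phi(0)\varphi_d\|_1\lesssim R^{-1/3}$. As $\Phi(0)=p(u)/2\pi$, we conclude that

$$I_m(x)=\frac{p(u)}{2\pi}\int_0^\infty w(x-tu)\,dt+O(R^{2/3}).$$

This proves (7). $\blacksquare$

### C. Lemma 3

*Proof:* Since $d^3\asymp R^3/n$, the spacing lies in the range of Lemma 2, and $d\le\tau=o(R)$. Nodes in different cells are at least $2\tau$ apart. A cell $C$ contains at most $\operatorname{vol}(C)/d^3$ nodes, so the total is at most $Mh^2h'/d^3=n$.

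Because $d$ is an integer, $v_y=e(o_C\cdot u_0)$ for every node $y$ of cell $C$. Apply Lemma 2 to each of the $MJ^3$ cells, and note that $\beta\asymp R/d^3$. For any node $x$,

$$\frac{(Za)_x}{a_*v_x}=i\chi(x)+\sum_{u\in U}\frac{p(u)}{2\pi d^3}\sum_Ce\big((x-o_C)\cdot(u-u_0)\big)\int_0^\infty w_C(x-tu)\,dt+o(\beta). \tag{11}$$

Only the cell of $x$ contributes to $\chi$. Its phase factor is one, so $\chi(x)$ is real.

*The direction $u_0$.* All phases equal one. The shadows of the boxes are disjoint, so the ray meets only the box of $x$. The integrals therefore sum to at most $h'f(x)$, up to a negligible error. This direction contributes at most $2\beta f(x)+o(\beta)$.

*The other five directions.* Fix $u\ne u_0$. Fix also the half of one box with $j_3\le J/2$, or the half with $j_3>J/2$. The line $x+\mathbb Ru$ meets the sets $Q_C$ of at most one row of cells in this half. The other rows contribute negligibly.

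Along this row, the envelopes are translates in the direction $u$. Up to negligible errors, cells entirely behind $x$ have equal integrals, and cells entirely ahead of $x$ have integral zero. At most one cell is of neither kind. Every integral is at most $h/J$.

The number $1-u\cdot u_0$ is 1 or 2. By Step 4, the phases along the row therefore form a geometric progression whose ratio is a primitive cube root of unity. Any sum of consecutive terms has modulus at most one. The sum over the row thus has modulus at most $2h/J$, up to a negligible error.

There are $2M$ halves and five directions, and $\beta\ge p_0h/(32\pi d^3)$. Their total contribution to (11) has modulus at most

$$\frac{320M\max_Up}{p_0J}\,\beta+o(\beta).$$

Choose $J$ so that the first term is at most $\varepsilon\beta/2$. For large $R$, the real part of (11) is then at most $2\beta f(x)+\varepsilon\beta$. By (3) and $w_C\le1$,

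$$P_x\ge4a_*^2w_C(x)\Big[\frac1{a_*}-2\beta f(x)-\varepsilon\beta-\gamma\Big]\ge4a_*^2w_C(x)\big[\gamma+2\beta(1-f(x))\big].$$

This is (8). It is positive, so $\operatorname{Re}\zeta_x>0$. $\blacksquare$

### D. Theorem 1

*Proof:* Lemma 1 gives the upper bound. For the lower bound, fix $\varepsilon$. Since $\gamma\le1$,

$$G^*(\lceil D/\varepsilon\rceil)\ge\frac D{1+\varepsilon}\ge\frac{G^*(n)}{1+\varepsilon}$$

for all $n$. As $G$ is nondecreasing, we may assume $n\le\lceil D/\varepsilon\rceil$. Lemma 3 then applies, with a larger constant $\kappa$ if necessary.

Since $\tau=o(R)$, there are $(1-o(1))n$ core nodes. On them $w_C=1-o(1)$, and the mean of $f$ is $1/2+o(1)$. Also $\beta=p_0n/(4\pi Mh^2)\le n/((1-\varepsilon)D)$. Summing (8) gives

$$\sum_xP_x\ge(1-o(1))\frac{n(\gamma+\beta)}{(\gamma+(1+\varepsilon)\beta)^2}\ge(1-o(1))\frac{1-\varepsilon}{(1+\varepsilon)^2}\,G^*(n). \tag{12}$$

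As $\varepsilon$ is arbitrary, the theorem follows. $\blacksquare$

### E. Lemma 4

*Proof:* Put $m=\lfloor h'/(4Jd)\rfloor$, $L=md$ and $\mathcal A=d\{0,\dots,m-1\}^3$. The lens will be a translate of $\mathcal A$. We have $L\asymp R$, $m^3\asymp n$ and $m/d^2\lesssim1$. Let $Z_{\mathcal A}$ be the impedance matrix of $\mathcal A$, and define

$$Y=\gamma I+Z_{\mathcal A},\qquad W=\rho(\rho I+Y)^{-1},\qquad T=I-W=\rho^{-1}WY .$$

By (F1), $\|(\rho I+Y)b\|^2\ge\rho^2\|b\|^2+\|Yb\|^2$ for every vector $b$. Hence $\|W\|\le1$ and $\|T\|\le1$.

Consider a matrix on $\mathcal A$ with bounded diagonal and off-diagonal entries $O(1/|x-x'|)$. Its squared Hilbert–Schmidt norm is

$$O\big(m^3(1+m/d^2)\big)=O(m^3). \tag{13}$$

By (F2), this applies to $Y$. Thus $\|T\|_{\rm HS}\lesssim m^{3/2}/\rho$.

*Step 1: The plane wave penetrates the lens.* Let $w$ be the envelope of $[0,L-d]^3$, restricted to $\mathcal A$. Lemma 2 gives $\|Yw\|_\infty\lesssim R^{\delta/6}=o(\rho)$. Also $\|\mathbf 1-w\|=o(m^{3/2})$. Therefore

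$$\|T\mathbf 1\|\le\rho^{-1}\|Yw\|+\|\mathbf 1-w\|=o(m^{3/2}). \tag{14}$$

*Step 2: Most spherical waves penetrate the lens.* For $y\in\mathbb R^3$, let $b_y=(e(|x-y|))_{x\in\mathcal A}$. Call $y$ *good* if $\|Tb_y\|\le m^{3/2}/10$.

Draw $y$ with density $R^{-3}\varpi(y/R)$. Here $\varpi$ is a fixed smooth, compactly supported density that is positive on the closed ball of radius $3h_0$ about the origin. Let $\Sigma=\mathbb E\,b_yb_y^*$.

Take distinct $x,x'\in\mathcal A$ and put $r=|x-x'|$. Use the prolate spheroidal coordinates

$$s=\tfrac12\big(|x-y|+|x'-y|\big),\qquad \eta=\frac{|x-y|-|x'-y|}r\in[-1,1],$$

together with the azimuth $\phi$. Relative to the midpoint of $x$ and $x'$, the point $y$ has axial coordinate $s\eta$ and distance $\sqrt{(s^2-r^2/4)(1-\eta^2)}$ from the axis. The volume element is $(s^2-r^2\eta^2/4)\,ds\,d\eta\,d\phi$.

On the support of the density, $s\lesssim R$. So $\eta$ has a bounded density whose derivative is $O((1-\eta^2)^{-1/2})$, which is integrable. One integration by parts gives $\Sigma_{xx'}=\mathbb E\,e(r\eta)=O(1/r)$. By (13),

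$$\mathbb E\|Tb_y\|^2=\operatorname{tr}(T^*T\Sigma)\le\|T\|\,\|T\|_{\rm HS}\,\|\Sigma\|_{\rm HS}\lesssim m^3/\rho .$$

By Markov's inequality, the points with $|y|\le3h$ that are not good have volume $o(R^3)$.

*Step 3: Choice of $o^*$.* Partition space into half-open cubic tiles of side $L$, and consider the $O(1)$ tiles contained in $|y|\le3h$. Each coset of $d\mathbb Z^3$ has $m^3$ points in each tile. By Step 2, the cosets with no good point in a given tile form a fraction $o(1)$ of $\mathbb R^3/d\mathbb Z^3$. A union bound gives an $o^*$ such that each of the cosets

$$\pm o^*+(j/3)u_0+d\mathbb Z^3,\qquad j\in\{-2,\dots,2\},$$

has a good point in each of these tiles.

Let $y_0$ be a node of cell $C$. Let $C'$ be the cell of the same box that lies $J/2$ cells from $C$ along $\pm u_0$. The points $x_0$ with $x_0+[0,L]^3\subset Q_{C'}$ form a box whose sides are at least $2L$. The differences $y_0-x_0$ therefore cover one of the tiles above.

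Moreover, $y_0-(o_{C'}+d\mathbb Z^3)$ is one of the listed cosets. Hence we can choose $x_0$ so that $x_0+\mathcal A$ consists of nodes of $C'$ and $y=y_0-x_0$ is good.

*Step 4: Focusing.* Let $k=(z(x-y))_{x\in\mathcal A}$ be the coupling between the lens and $y_0$. Each $x-y$ is within $O(h/J)$ of $\pm(h'/2)u_0$, with an absolute implied constant. By (F2), for large $J$ and $R$,

$$k=\frac{p_0}{\pi ih'}\,(b_y+b'),\qquad \|b'\|_\infty\le\tfrac1{10}.$$

Give $y_0$ the load 1. Give each lens node $x_0+x$ the passive load $\rho(1+\theta\omega_x)$, where $|\omega_x|=1$ and $\theta$ is complex with $|\theta|\le1/2$. Open all other nodes. Put

$$Y_\theta=\rho I+Y+\rho\theta\operatorname{diag}\omega .$$

The Hermitian part of $Y_\theta$ is at least $(\rho/2)I$, so $\|Y_\theta^{-1}\|\le2/\rho$. The incident wave equals $v_{x_0}\mathbf 1$ on the lens. Eliminating the lens currents from (2) gives

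$$a_{y_0}=\frac{v_{y_0}-v_{x_0}V(\theta)}{2+\gamma-k^TY_\theta^{-1}k},\qquad V(\theta)=k^TY_\theta^{-1}\mathbf 1 .$$

Since $\|k\|^2\lesssim n/R^2\lesssim1$, the denominator is $2+\gamma+o(1)$. The function $V$ is holomorphic for $|\theta|<1$. As $W$ is symmetric,

$$V'(0)=-\frac1\rho\sum_{x\in\mathcal A}\omega_x\,(Wk)_x\,(W\mathbf 1)_x .$$

Choose the $\omega_x$ so that all terms have the same argument. Because $y$ is good, $\|W(b_y+b')-b_y\|\le m^{3/2}/5$. By (14), $\|W\mathbf 1-\mathbf 1\|=o(m^{3/2})$. The entries of $b_y$ and $\mathbf 1$ have modulus one, so Cauchy–Schwarz gives

$$\sum_x\big|(W(b_y+b'))_x\big|\,\big|(W\mathbf 1)_x\big|\ge\big(\tfrac45-o(1)\big)m^3 .$$

Thus $|V'(0)|\gtrsim n/(R\rho)$, which tends to infinity. By Cauchy's estimate, some $\theta$ with $|\theta|=1/2$ has $|V(\theta)|\ge|V'(0)|/2$. For this $\theta$, we get $P_{y_0}=4|a_{y_0}|^2\gtrsim n^2/(R\rho)^2$. $\blacksquare$

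### F. Theorem 2

*Proof:* Fix $\varepsilon$, and run Algorithm 1 with the offset of Lemma 4. Under the loads of Algorithm 1, the total harvest satisfies (12). By (8), each core node harvests at least

$$(1-o(1))\,4a_*^2\gamma\ge(1-o(1))\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2G^{*\prime}(n).$$

There are $O(n\tau/R)$ peripheral nodes. For each of them, use the loads of Lemma 4 in a rational fraction $O(G^{*\prime}(n)R^2\rho^2/n^2)$ of the slots, large enough to give it average harvest $G^{*\prime}(n)$.

We have $G^{*\prime}(n)\le D/(4n)\lesssim R^2/n$ and $d\asymp Rn^{-1/3}$. The total fraction of slots used in this way is therefore at most a constant times

$$\frac{n\tau}R\cdot\frac{R^2}n\cdot\frac{R^2\rho^2}{n^2}=\frac{d^2R^{3+\delta}}{n^2}\asymp\frac{R^{5+\delta}}{n^{8/3}}\le R^{-5\delta/3}.$$

Use the loads of Algorithm 1 in the remaining slots. All harvests are nonnegative, so the bounds for the total and for the core nodes lose only a factor $1-o(1)$. The fractions are rational, so the schedule can be made periodic. Finally, let $\varepsilon\to0$. $\blacksquare$

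### G. Theorem 3

*Proof:* Each $H_i$ is convex, with minimum $(\sqrt{\lambda_i}+\sqrt{\mu_i})^2$. For $\theta>\Theta$, define

$$\mathcal V(\theta)=\min\Big\{\sum_iA_is_i:\ s_i>0,\ \sum_iH_i(s_i)\le\theta\Big\}.$$

The value $s_i=\sqrt{\lambda_i/(\mu_i+\nu A_i)}$ minimizes $H_i(s)+\nu A_is$. As $\nu$ increases from zero, $\sum_iH_i(s_i)$ increases strictly and continuously from $\Theta$ to infinity. The unique $\nu>0$ for which this sum equals $\theta$ therefore gives the minimizer in $\mathcal V(\theta)$. In particular, $\mathcal V$ is continuous.

*Necessity.* We use the energy balance argument of [1, Lemma 1]. Consider an immortal WPSN with $n_i$ nodes in region $i$. Suppose that region $i$ is lit in $t_i$ of the first $t$ slots. By (5),

$$t(c_i+cn_i)\le n_iB+t_i\alpha_iG_i(n_i).$$

Divide by $t\alpha_iG_i(n_i)$, sum over $i$, and let $t\to\infty$. Lemma 1 and (9) give

$$\sum_iH_i\big(n_i/(\gamma D_i)\big)\le1+o(1).$$

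If $\Theta>1$, this is impossible for large $R$. If $\Theta<1$, it implies

$$\sum_in_i\ge\frac{4\pi\gamma R^2}{p_0}\,\mathcal V(1+o(1)).$$

By continuity of $\mathcal V$, this is the lower bound in (10).

*Sufficiency.* Fix $\theta\in(\Theta,1)$ and let $(s_i)$ attain $\mathcal V(\theta)$. Put $n_i=\lfloor\gamma D_is_i\rfloor$. Then $R^{17/9}\lesssim n_i\lesssim R^2$. Since $17/9>15/8$, Theorem 2 applies to every region.

Choose fixed rational numbers $\pi_i>H_i(s_i)$ with sum one. Light region $i$ in a fraction $\pi_i$ of the slots, and run its load schedule during those slots. Let $r_x=\alpha_i\pi_i\bar P_x$ be the mean energy per slot offered to node $x$.

By (9) and Theorem 2, $\sum_xr_x>c_i+cn_i$ for large $R$. Next, $\lambda_i\ge\mu_is_i^2$, so

$$H_i(s_i)=(\lambda_i+\mu_is_i)\frac{1+s_i}{s_i}\ge\mu_i(1+s_i)^2 .$$

Also $G_i^{*\prime}(n_i)\ge1/(\gamma(1+s_i)^2)$. For large $R$, every node of region $i$ therefore has

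$$r_x\ge(1-o(1))\frac{\alpha_i\pi_i}{\gamma(1+s_i)^2}>\frac{\alpha_i\mu_i}\gamma=c .$$

Thus the surpluses $r_x-c$ are positive, and their sum over region $i$ exceeds $c_i$. We can then choose rational activation frequencies, at most $(r_x-c)/c_i$ for node $x$, that sum to one in each region.

The three schedules have a common period, over which each node is offered at least as much energy as it consumes. The net consumption of a node over any time interval is then at most its consumption in one period. By (5), a battery that holds two periods of consumption and starts full never empties. Hence the WPSN is immortal.

It has at most $4\pi\gamma R^2\mathcal V(\theta)/p_0$ nodes. Letting $\theta\uparrow1$ proves (10). $\blacksquare$

## REFERENCES

[1] R. Du, M. Xiao, and C. Fischione, "Optimal node deployment and energy provision for wirelessly powered sensor networks," *IEEE J. Sel. Areas Commun.*, vol. 37, no. 2, pp. 407–423, 2019.

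[2] B. Tong, Z. Li, G. Wang, and W. Zhang, "How wireless power charging technology affects sensor network deployment and routing," in *Proc. IEEE ICDCS*, 2010.

[3] A. I. Uzkov, "An approach to the problem of optimum directive antennae design," *C. R. (Doklady) Acad. Sci. URSS*, vol. 53, pp. 35–38, 1946.

[4] A. Pizzo and A. Lozano, "Super-beamforming in holographic MIMO," arXiv:2605.20377, 2026.

[5] J.-P. Hugonin, M. Besbes, and P. Ben-Abdallah, "Fundamental limits for light absorption and scattering induced by cooperative electromagnetic coupling," arXiv:1502.02409, 2015.

[6] M. Gustafsson and M. Capek, "Maximum gain, effective area, and directivity," arXiv:1812.07058, 2018.

[7] Z. Kuang, L. Zhang, and O. D. Miller, "Maximal single-frequency electromagnetic response," *Optica*, vol. 7, no. 12, pp. 1746–1757, 2020.

[8] C.-R. Mann, F. Andreoli, V. Protsenko, Z. Lenarčič, and D. E. Chang, "Selective radiance in super-wavelength atomic arrays," arXiv:2402.06439, 2024.

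[9] R. Ben-Maimon, Y. Solomons, N. Davidson, O. Firstenberg, and E. Shahmoon, "Quantum interfaces with multilayered superwavelength atomic arrays," arXiv:2402.06839, 2024.

[10] P. P. Ewald, "Die Berechnung optischer und elektrostatischer Gitterpotentiale," *Ann. Phys.*, vol. 369, no. 3, pp. 253–287, 1921.

[11] D. V. van Coevorden, R. Sprik, A. Tip, and A. Lagendijk, "Photonic band structure of atomic lattices," *Phys. Rev. Lett.*, vol. 77, pp. 2412–2415, 1996.

[12] W. Wasylkiwskyj and W. K. Kahn, "Theory of mutual coupling among minimum-scattering antennas," *IEEE Trans. Antennas Propag.*, vol. 18, no. 2, pp. 204–216, 1970.
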